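\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{Tr}

\title{A Short Analysis of Kernel $\epsilon$-Greedy\\ for Multi-Armed Bandits with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the estimation and regret theorems of Arya and Sriperumbudur for the $\epsilon$-greedy strategy with mean rewards in a reproducing kernel Hilbert space (RKHS). Both follow from one scalar inequality, obtained by applying the population resolvent to the normal equation of the estimator. Solving the inequality gives the estimation bound, with a smaller constant and for twice the range of smoothness. Truncating it at the largest gap between the arms gives the regret bound, with no lower bound on the regularization parameter and no union bound over time. We also correct three constants in the original statements, and show that the corrections are necessary.
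\end{abstract}
\textbf{MSC 2010 subject classification:} Primary: 62L10; Secondary: 62G05, 68T05.\\
\textbf{Keywords and phrases:} Contextual bandits, $\epsilon$-greedy, kernel ridge regression, inverse probability weighting, martingale differences

\section{Introduction}
A physician who assigns treatments to patients one after another sees only the outcome of the treatment given, and each outcome influences the later assignments. The multi-armed bandit with covariates (MABC) is a model for this situation \citep{yang2002,rigollet2010}. Among the simplest allocation rules is the $\epsilon$-greedy strategy, which follows the current regression estimates except on a small random fraction of the rounds.

\citet{AS}, henceforth AS, combine this strategy with an inverse probability weighted kernel ridge (IPWKR) estimator. Their central result bounds the estimation error in RKHS norm when the noise has only a finite variance (their Theorem~1), and leads to a sub-linear regret bound (their Theorem~3). In this paper, we give a simpler proof of both.

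\subsection{Contributions}
The proof in AS factors the error through square roots of the empirical and population covariance operators, and compares these on an event of high probability. It then computes two second moments by expanding double sums, in three cases each. We replace this argument by Lemma~\ref{lem:main}, which says that every number $r$ between $0$ and the estimation error satisfies
\[
r\le b+Z\sqrt{\sigma^2+\kappa r^2}.
\]
Here $b$ is the deterministic bias of ridge regression, $\sigma^2$ and $\kappa$ bound the noise variance and the kernel, and $Z$ is the norm of an average of martingale differences. The proof involves no inverse or square root of a random operator.
\begin{itemize}
\item Taking $r$ to be the error, we obtain Theorem~1 of AS from one use of Markov's inequality (Theorem~\ref{thm:est}). The constant drops from $2\sqrt2$ to $8/3$, and the smoothness range grows from $(0,\frac12]$ to $(0,1]$. The same lines cover a finite-dimensional RKHS (Theorem~\ref{thm:estfin}).
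\item Taking $r$ to be the error truncated at the largest gap between arms, we obtain Theorem~3 of AS (Theorem~\ref{thm:regret}). The truncated error has a second moment of the right order, so it can simply be summed over time. This also closes a gap in the original proof, which adds up bounds that each hold with high probability at one fixed time.
\item As a by-product, the regret under the margin condition improves from $O(T^{1/2+\varepsilon})$ to $O(\sqrt T)$ (Theorem~\ref{thm:margin}).
\end{itemize}
Our statements correct three constants of AS. Remarks~\ref{rem:A} and~\ref{rem:explore} give counterexamples to the printed versions.

\subsection{Related work}
The algorithm, the estimator and the tuning are due to AS, and we know of no other proof of their theorems. The operator approach to ridge regression goes back to \citet{smale2007} and \citet{caponnetto2007}. In particular, the latter bound the Hilbert--Schmidt norm of $(\Sigma+\lambda I)^{-1}(\hat\Sigma-\Sigma)$ for independent data, and we use the same quantity. Also for independent data, \citet{lin2017} avoid conditioning on a good event through a second-order resolvent identity. Our equation \eqref{eq:identity} is a form of the familiar first-order identity. \citet{mourtada2022} give an elementary analysis of the prediction error, but it rests on exchangeability, which bandit data lack.

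It is well known that inverse probability weights produce martingale differences; see \citet{chen2021}, \citet{bibaut2021} and, for the IPWKR estimator, \citet{arya2026}. Our truncation step is a scalar relative of the convexity argument in M-estimation, where the estimator is shrunk towards the target \citep{vandegeer2007}. Our use of the margin condition is the standard one for plug-in rules \citep{audibert2007}. What we add is the arrangement of these ideas into a single inequality that yields both the estimation and the regret bounds.

\subsection{Organization}
Sections~\ref{sec:setup} and~\ref{sec:alg} describe the model and the algorithm. The estimation and regret bounds are stated in Sections~\ref{sec:est} and~\ref{sec:regret}, and their scope is discussed in Section~\ref{sec:disc}. Section~\ref{sec:proofs} contains the proofs, which use no result from the papers cited above.

\section{Background and problem setup}\label{sec:setup}
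\subsection{Notations}
We write $\norm{\cdot}$ for the norm of a Hilbert space $\Hk$, and $\norm{\cdot}_{HS}$ for the Hilbert--Schmidt norm, which dominates the operator norm. The operator $u\otimes v$ maps $h$ to $\langle v,h\rangle u$, and $\norm{u\otimes v}_{HS}=\norm u\norm v$. The indicator of an event is $I\{\cdot\}$.

\subsection{Problem setup}
There are $L\ge2$ arms. At time $t$, a covariate $X_t\sim\mathcal P_X$ is drawn independently of the history $\F_{t-1}$ of covariates, arms and rewards. An arm $\hat a_t$ is then pulled, and it returns the reward
\[
y_t=f_{\hat a_t}(X_t)+e_t .
\]
The functions $f_1,\dots,f_L$ belong to a separable RKHS $\Hk$ with a measurable kernel satisfying $k(x,x)\le\kappa$, so that $|f(x)|\le\sqrt\kappa\norm f$ for $f\in\Hk$. Put $\phi_t=k(\cdot,X_t)$. The covariance operator $\Sigma=\E(\phi_t\otimes\phi_t)$ has eigenvalues $\kappa\ge\eta_1\ge\eta_2\ge\dots\ge0$.

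\begin{assumption}\label{as:noise}
$\E(e_t\mid\F_{t-1},X_t,\hat a_t)=0$ and $\E(e_t^2\mid\F_{t-1},X_t,\hat a_t)\le\sigma^2$.
\end{assumption}
AS take the errors of each arm to be i.i.d.\ and independent of the covariates. Assumption~\ref{as:noise} is the form in which that hypothesis enters their proofs.

With $a_t^*$ denoting a maximizer of $i\mapsto f_i(X_t)$, the cumulative regret is
\[
R_T=\sum_{t=1}^T\big(f_{a_t^*}(X_t)-f_{\hat a_t}(X_t)\big).
\]

\section{Kernel \texorpdfstring{$\epsilon$}{epsilon}-greedy algorithm \& IPWKR estimator}\label{sec:alg}
Fix deterministic exploration probabilities $0<\epsilon_t\le(L-1)/L$ and regularization parameters $\lambda_{i,t}>0$. Starting from $\hat f_{i,0}=0$, round $t$ proceeds as follows.
\begin{enumerate}
\item Find an arm $\tilde a_t$ that maximizes $\hat f_{i,t-1}(X_t)$, breaking ties by a fixed rule.
\item Pull $\tilde a_t$ with probability $1-\epsilon_t$, and each other arm with probability $\epsilon_t/(L-1)$.
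\item For each arm $i$, set $w_{i,t}=I\{\hat a_t=i\}/P(\hat a_t=i\mid\F_{t-1},X_t)$, and define $\hat f_{i,t}$ by
\begin{equation}\label{eq:normal}
(\hat\Sigma_{i,t}+\lambda_{i,t}I)\hat f_{i,t}=\frac1t\sum_{s=1}^tw_{i,s}\,y_s\phi_s,
\qquad\text{where}\quad
\hat\Sigma_{i,t}=\frac1t\sum_{s=1}^tw_{i,s}\,\phi_s\otimes\phi_s .
\end{equation}
\end{enumerate}
As in the theorems of AS, the estimator is given by \eqref{eq:normal} at every time, and there is no initialization phase. Each arm has probability at least $\epsilon_s/(L-1)$ in round $s$, so
\begin{equation}\label{eq:weights}
\E(w_{i,s}\mid\F_{s-1},X_s)=1,\qquad
\E(w_{i,s}^2\mid\F_{s-1},X_s)\le\frac{L-1}{\epsilon_s}.
\end{equation}
The estimation bounds use nothing else about the strategy. In particular, $t_0$ initial rounds of uniform sampling would leave them unchanged, and would add $O(t_0)$ to the regret bounds. Throughout, we write
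\[
v_t=\frac1{t^2}\sum_{s=1}^t\frac1{\epsilon_s}.
\]

\section{Estimation error: Convergence rates}\label{sec:est}
The rates depend on the decay of the eigenvalues and on the smoothness of the mean rewards.
\begin{assumption}\label{as:decay}
There are $\bar C>0$ and $\alpha>1$ such that $\eta_j\le\bar Cj^{-\alpha}$ for all $j$.
\end{assumption}
\begin{assumption}\label{as:source}
For each arm $i$, $f_i=\Sigma^{\gamma_i}h_i$ with $h_i\in\Hk$ and $0<\gamma_i\le1$.
\end{assumption}
Define the constants
\[
A=\bar C^{1/\alpha}\int_0^\infty\frac{dx}{1+x^\alpha},\qquad
C_0=\sigma\sqrt{(L-1)A},\qquad C_i=\norm{h_i}\quad(1\le i\le L).
\]

\begin{theorem}\label{thm:est}
Let Assumptions~\ref{as:noise}--\ref{as:source} hold, and fix an arm $i$, a time $t\ge1$ and $\delta>0$. Suppose that $\lambda_{i,t}=(v_t/\delta)^{\alpha/(2\gamma_i\alpha+\alpha+1)}$ and that
\begin{equation}\label{eq:side}
\lambda_{i,t}\ge\big[4(L-1)\kappa A\,v_t/\delta\big]^{\alpha/(1+\alpha)}.
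\end{equation}
Then, with probability at least $1-2\delta$,
\[
\norm{\hat f_{i,t}-f_i}\le\frac83\max\{C_0,C_i\}\Big(\frac{v_t}{\delta}\Big)^{\gamma_i\alpha/(2\gamma_i\alpha+\alpha+1)}.
\]
\end{theorem}

\begin{remark}\label{rem:A}
Theorem~1 of AS is this statement for $\gamma_i\le\frac12$, with $2\sqrt2$ in place of $8/3$. There, $A$ is printed with the factor $\bar C^{-1/\alpha}$. For $\bar C\le1$ the printed version follows from ours, because Assumption~\ref{as:decay} then also holds with $1/\bar C$. In general the sign has to be corrected. Indeed, take $k\equiv1$, $f_i=0$, Gaussian noise and $t=1$. Letting $\bar C\to\infty$ in the printed bound would give $P(\hat f_{i,1}=0)\ge1-2\delta$, which is false when $2\delta<\epsilon_1/(L-1)$.
\end{remark}

In finite dimension, Assumptions~\ref{as:decay} and~\ref{as:source} are replaced by the following.
\begin{assumption}\label{as:finite}
$\Hk$ has dimension $d<\infty$, and $\eta_d\ge\eta>0$.
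\end{assumption}
Put $\tilde C_0=\sigma\sqrt{(L-1)d/\eta}$, and $\tilde C_i=\norm{f_i}/\eta$ for $1\le i\le L$.

\begin{theorem}\label{thm:estfin}
Let Assumptions~\ref{as:noise} and~\ref{as:finite} hold. If $\lambda_{i,t}=\sqrt{v_t}$ and $v_t\le\delta\eta/(4(L-1)d\kappa)$, then, with probability at least $1-2\delta$,
\[
\norm{\hat f_{i,t}-f_i}\le\frac83\max\{\tilde C_0,\tilde C_i\}\sqrt{v_t/\delta}.
\]
\end{theorem}
This is the deviation bound in Theorem~2 of AS, where the constant is $4$.

\section{Regret analysis}\label{sec:regret}
Write
\[
\Lambda=\max_{i,j}\norm{f_i-f_j},\qquad \tau=\sqrt{\sigma^2+\kappa\Lambda^2},\qquad S_T=\sum_{t=1}^T\epsilon_t,
\]
and let $C_*$ and $\tilde C_*$ be the maxima of $C_i$ and $\tilde C_i$ over $1\le i\le L$.

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{as:noise}--\ref{as:source} hold, and fix $T\ge1$ and $\delta>0$. Set
\[
\Delta_t=\frac{Lv_t}{\delta},\qquad
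\lambda_{i,t}=\Delta_t^{\alpha/(2\gamma_i\alpha+\alpha+1)},\qquad
\rho_t=\max_i\Delta_t^{\gamma_i\alpha/(2\gamma_i\alpha+\alpha+1)}.
\]
\begin{enumerate}
\item[(a)] Let $\Theta_0=2C_*+2\tau\sqrt{(L-1)A}$. With probability at least $1-2\delta$,
\[
R_T\le\sqrt\kappa\Big(\Lambda+\Theta_0\sum_{t=1}^{T-1}\rho_t\Big)+\sqrt\kappa\,\Lambda\Big(S_T+\sqrt{S_T/\delta}\Big).
\]
\item[(b)] Suppose also that $\lambda_{i,t}\ge[4(L-1)\kappa A\Delta_t]^{\alpha/(1+\alpha)}$ for all $i$ and $1\le t\le T$, and let $\Theta=4\sqrt2\max\{C_0,C_*\}$. With probability at least $1-2\delta$, for all $1\le p\le\infty$,
\[
R_T\le\sqrt\kappa\,\Theta\sum_{t=1}^{T}\rho_t+\sqrt\kappa\,\Lambda\,T^{1-1/p}\Big(S_T+\sqrt{S_T/\delta}\Big)^{1/p}.
\]
\end{enumerate}
\end{theorem}
Part (b) is Theorem~3 of AS, with the corrections of Remark~\ref{rem:explore}. Their summand, written there in the two cases $\Delta_t<1$ and $\Delta_t\ge1$, equals $\rho_t$. Part (a) shows that their condition on $\lambda_{i,t}$ is not needed for the rate. For instance, let $\gamma=\min_i\gamma_i$ and $\epsilon_t=t^{-\beta}/2$ with $\beta=\gamma\alpha/(3\gamma\alpha+\alpha+1)$. Then the bound is $O(T^{1-\beta})$.

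\begin{remark}\label{rem:explore}
AS print $\kappa$ in place of $\sqrt\kappa$, and $S_T/(L-1)$ in place of $S_T$. That form follows from (b) when $\sqrt\kappa\ge L-1$, but it is false in general. Take $k\equiv\kappa$, $f_1\equiv\sqrt\kappa$ and $f_i\equiv0$ for $i\ge2$, so that $\Lambda=1$. Let $\bar C=\kappa$, $\alpha=2$, $\gamma_i=\frac12$ and $\epsilon_t=t^{-1/10}/2$. For small $\kappa$, the condition in (b) holds at all times. Moreover, $\sum_{t\le T}\rho_t=O(T^{0.82})$, whereas $S_T$ has order $T^{0.9}$. Round $t$ costs $\sqrt\kappa$ with conditional probability at least $\epsilon_t$, so $R_T\ge(1-o_P(1))\sqrt\kappa\,S_T$. Hence, for $p=1$, the coefficient of $S_T$ in (b) cannot be lowered, whatever the value of $L$.
\end{remark}

\subsection{Finite-dimensional RKHS and the margin condition}
Under Assumptions~\ref{as:noise} and~\ref{as:finite}, and with $\lambda_{i,t}=\sqrt{Lv_t}$, Theorem~\ref{thm:regret}(a) holds with $(A,C_*,\rho_t)$ replaced by $(d/\eta,\tilde C_*,\sqrt{\Delta_t})$; see Section~\ref{sec:proofregret}. For $\epsilon_t=t^{-1/3}/2$, this gives the rate $T^{2/3}$ of Theorem~4 of AS. For two arms, the rate improves when near-ties are rare.

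\begin{assumption}\label{as:margin}
$L=2$, and there is $C>0$ such that $P\big(0<|f_1(X_1)-f_2(X_1)|\le u\big)\le Cu$ for all $u>0$.
\end{assumption}

\begin{theorem}\label{thm:margin}
Let Assumptions~\ref{as:noise}, \ref{as:finite} and~\ref{as:margin} hold, and let $\lambda_{i,t}=\sqrt{v_t}$. Then
\[
\E R_T\le\sqrt\kappa\,\Lambda(1+S_T)+4C\kappa\Big(\tilde C_*+\tau\sqrt{2d/\eta}\Big)^2\sum_{t=1}^{T-1}v_t .
\]
In particular, $\E R_T=O(\sqrt T)$ for $\epsilon_t=1/(2\sqrt t)$.
\end{theorem}
For comparison, Theorem~5 of AS gives $O(T^{1/2+\varepsilon})$ for each $\varepsilon>0$.

\section{Discussion}\label{sec:disc}
The empirical covariance operator enters our analysis only through its deviation from $\Sigma$, which acts as a second source of noise, of size proportional to the error. Condition \eqref{eq:side} serves to absorb this term. For the regret there is no need to absorb it, because a round can never cost more than the largest gap between the arms.

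We do not reprove the supplementary moment bound for the untruncated error in Theorem~2 of AS. It is used there for the margin theorem, where the truncated error suffices. We also make no claim of minimax optimality. As in AS, the tuning in infinite dimension requires knowledge of $\alpha$ and $\gamma_i$.

\section{Proofs}\label{sec:proofs}
We assume $\delta<\frac12$, since the probability statements are otherwise empty. For $\lambda>0$, put
\[
b_i(\lambda)=\lambda\norm{(\Sigma+\lambda I)^{-1}f_i},\qquad
q(\lambda)=\E\norm{(\Sigma+\lambda I)^{-1}\phi_1}^2=\sum_j\frac{\eta_j}{(\eta_j+\lambda)^2}.
\]
Under Assumptions~\ref{as:decay} and~\ref{as:source}, the inequality $x^{\gamma_i}\lambda^{1-\gamma_i}\le x+\lambda$ for $x\ge0$ and comparison with an integral give
\begin{equation}\label{eq:spec}
b_i(\lambda)\le C_i\lambda^{\gamma_i},\qquad
q(\lambda)\le\frac1\lambda\sum_{j\ge1}\frac1{1+\lambda j^\alpha/\bar C}\le A\lambda^{-1-1/\alpha}.
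\end{equation}
Under Assumption~\ref{as:finite}, we have instead
\begin{equation}\label{eq:specfin}
b_i(\lambda)\le\tilde C_i\lambda,\qquad q(\lambda)\le d/\eta .
\end{equation}
All four theorems rest on the following lemma.

\begin{lemma}\label{lem:main}
Under Assumption~\ref{as:noise}, for each $i$ and $t\ge1$ there is a random variable $Z_{i,t}\ge0$ with $\E Z_{i,t}^2\le2(L-1)v_t\,q(\lambda_{i,t})$ such that, almost surely,
\begin{equation}\label{eq:key}
r\le b_i(\lambda_{i,t})+Z_{i,t}\sqrt{\sigma^2+\kappa r^2}
\qquad\text{for all }0\le r\le\norm{\hat f_{i,t}-f_i}.
\end{equation}
\end{lemma}

\begin{proof}
Drop the indices $i,t$, and write $g=\hat f-f$ and $G=(\Sigma+\lambda I)^{-1}$. Since $y_s=\langle f,\phi_s\rangle+e_s$ whenever $w_s\ne0$, equation \eqref{eq:normal} reads $(\hat\Sigma+\lambda I)g=-\lambda f+\frac1t\sum_sw_se_s\phi_s$. Subtract $(\hat\Sigma-\Sigma)g$ from both sides and apply $G$:
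\begin{equation}\label{eq:identity}
g=-\lambda Gf+U-Wg,
\end{equation}
where
\[
U=\frac1t\sum_{s=1}^tw_se_s\,G\phi_s,\qquad
W=\frac1t\sum_{s=1}^t\big(w_s\,(G\phi_s)\otimes\phi_s-G\Sigma\big).
\]
By \eqref{eq:weights}, Assumption~\ref{as:noise} and the independence of $X_s$ from $\F_{s-1}$, the $s$th term of each sum has mean zero given $\F_{s-1}$. The terms of each sum are therefore orthogonal in $L^2$, and their second moments add. Now $\E(w_s^2\norm{G\phi_s}^2)\le(L-1)q(\lambda)/\epsilon_s$ by \eqref{eq:weights}, and centering does not increase a second moment. Hence
\[
\E\norm U^2\le\sigma^2(L-1)v_t\,q(\lambda),\qquad
\E\norm W_{HS}^2\le\kappa(L-1)v_t\,q(\lambda).
\]
Let $Z^2=\norm U^2/\sigma^2+\norm W_{HS}^2/\kappa$, omitting the first term if $\sigma=0$. By \eqref{eq:identity} and the Cauchy--Schwarz inequality in $\mathbb R^2$,
\[
\norm g\le b(\lambda)+\norm U+\norm W_{HS}\norm g\le b(\lambda)+Z\sqrt{\sigma^2+\kappa\norm g^2}.
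\]
This is \eqref{eq:key} for $r=\norm g$. It persists for smaller $r$, because the right side of \eqref{eq:key} divided by $r$ is non-increasing in $r>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}
Write $\lambda=\lambda_{i,t}$, so that $v_t/\delta=\lambda^{2\gamma_i+1+1/\alpha}$, and set
\[
m=\max\{C_0,C_i\}\lambda^{\gamma_i},\qquad z=\sqrt{(L-1)v_t\,q(\lambda)/\delta}.
\]
By \eqref{eq:spec} and \eqref{eq:side},
\begin{equation}\label{eq:three}
b_i(\lambda)\le m,\qquad \sigma z\le m,\qquad \kappa z^2\le\tfrac14 .
\end{equation}
Since $\E Z_{i,t}^2\le2\delta z^2$, Markov's inequality gives $Z_{i,t}\le z$ with probability at least $1-2\delta$. On this event, \eqref{eq:key} with $r=\norm{\hat f_{i,t}-f_i}$ yields $r\le m+\sqrt{m^2+r^2/4}$. So either $r\le m$, or $(r-m)^2\le m^2+r^2/4$. In both cases $r\le 8m/3$. \qed

\subsection{Proof of Theorem~\ref{thm:estfin}}
Define $z$ as above, and take $m=\max\{\tilde C_0,\tilde C_i\}\sqrt{v_t/\delta}$. Then \eqref{eq:three} follows from \eqref{eq:specfin} and the hypothesis on $v_t$. The rest of the argument is unchanged. \qed

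\subsection{Proof of Theorem~\ref{thm:regret}}\label{sec:proofregret}
(a) Let $\ell_t=f_{a_t^*}(X_t)-f_{\tilde a_t}(X_t)$ be the loss of the greedy arm, and let $N_T=\sum_{t\le T}I\{\hat a_t\ne\tilde a_t\}$. Two mean rewards differ by at most $\sqrt\kappa\,\Lambda$, so
\begin{equation}\label{eq:split}
\ell_t\le\sqrt\kappa\,\Lambda,\qquad R_T\le\sum_{t=1}^T\ell_t+\sqrt\kappa\,\Lambda N_T .
\end{equation}
The indicators in $N_T$ are independent with means $\epsilon_t$. By Chebyshev's inequality, $N_T\le S_T+\sqrt{S_T/\delta}$ with probability at least $1-\delta$.

For the greedy losses, apply \eqref{eq:key} to $r_{i,t}=\min\{\norm{\hat f_{i,t}-f_i},\Lambda\}$ to get
\begin{equation}\label{eq:trunc}
r_{i,t}\le b_i(\lambda_{i,t})+\tau Z_{i,t}.
\end{equation}
Put $Y_t=(2\sum_iZ_{i,t}^2)^{1/2}$. By \eqref{eq:spec} and Lemma~\ref{lem:main},
\begin{equation}\label{eq:inputs}
b_i(\lambda_{i,t})\le C_*\rho_t,\qquad \E Y_t^2\le4\delta(L-1)A\rho_t^2 .
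\end{equation}
If $\ell_{t+1}>0$, then $i=a^*_{t+1}$ and $j=\tilde a_{t+1}$ are distinct, and $\hat f_{i,t}(X_{t+1})\le\hat f_{j,t}(X_{t+1})$. Thus $\ell_{t+1}/\sqrt\kappa$ is at most $\norm{\hat f_{i,t}-f_i}+\norm{\hat f_{j,t}-f_j}$. It is also at most $\Lambda$, so
\begin{equation}\label{eq:loss}
\ell_{t+1}/\sqrt\kappa\le r_{i,t}+r_{j,t}\le2C_*\rho_t+\tau Y_t .
\end{equation}
By \eqref{eq:inputs}, the triangle inequality in $L^2$ and Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{t<T}Y_t\le2\sqrt{(L-1)A}\,\sum_{t<T}\rho_t,
\qquad\text{and hence}\qquad
\sum_{t\le T}\ell_t\le\sqrt\kappa\Big(\Lambda+\Theta_0\sum_{t<T}\rho_t\Big).
\]
Substituting into \eqref{eq:split} proves (a). Assumptions~\ref{as:decay} and~\ref{as:source} were used only in \eqref{eq:inputs}. In the finite-dimensional version, \eqref{eq:inputs} follows from \eqref{eq:specfin}.

(b) As $N_T\le T$, we have $N_T\le T^{1-1/p}(S_T+\sqrt{S_T/\delta})^{1/p}$ on the same event. It only remains to compare constants, that is, to check that
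\begin{equation}\label{eq:const}
\Lambda+\Theta_0\sum_{t<T}\rho_t\le4\sqrt2\,K\sum_{t\le T}\rho_t,\qquad K=\max\{C_0,C_*\}.
\end{equation}
Since $\Delta_t\ge4/t$, we have $\rho_t\ge1$ for $t\le3$. The hypothesis at $t=1$ says that $4(L-1)\kappa A\rho_1^2\le1$, so $(L-1)\kappa A\le\frac14$. As $\kappa\ge\eta_1$ and $A\ge\eta_1^{1/\alpha}/2$, this forces $\eta_1\le1$. Therefore $\norm{f_i}\le C_i$, and
\[
\Lambda\le2K,\qquad (L-1)A\tau^2\le C_0^2+\Lambda^2/4\le2K^2,\qquad \Theta_0\le(2+2\sqrt2)K .
\]
If $T\le3$, the extra term $t=T$ on the right of \eqref{eq:const} covers $\Lambda$. If $T>3$, each of the first three terms has a surplus of at least $(2\sqrt2-2)K\ge\frac23K$, and together these cover $\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:margin}}
Let $u_t=\sqrt\kappa(r_{1,t}+r_{2,t})$, which is $\F_t$-measurable. If $\ell_{t+1}>0$, then $\ell_{t+1}=|f_1(X_{t+1})-f_2(X_{t+1})|$, and $\ell_{t+1}\le u_t$ by the first inequality in \eqref{eq:loss}. Since $X_{t+1}$ is independent of $\F_t$, Assumption~\ref{as:margin} gives $\E(\ell_{t+1}\mid\F_t)\le Cu_t^2$. By \eqref{eq:trunc}, \eqref{eq:specfin} and Lemma~\ref{lem:main},
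\[
(\E u_t^2)^{1/2}\le2\sqrt\kappa\Big(\tilde C_*+\tau\sqrt{2d/\eta}\Big)\sqrt{v_t}.
\]
Taking expectations in \eqref{eq:split} proves the bound. For $\epsilon_t=1/(2\sqrt t)$, we have $S_T\le\sqrt T$ and $v_t\le2/\sqrt t$, which gives the rate. \qed

\begin{thebibliography}{99}
\bibitem[Arya et~al.(2026)]{arya2026}
S.~Arya, S.~Bhattacharjee and B.~K. Sriperumbudur (2026). Kernel single-index bandits: Estimation, inference, and learning. arXiv:2603.18938.

\bibitem[Arya and Sriperumbudur(2023)]{AS}
S.~Arya and B.~K. Sriperumbudur (2023). Kernel $\epsilon$-greedy for multi-armed bandits with covariates. arXiv:2306.17329.

\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
J.-Y. Audibert and A.~B. Tsybakov (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35, 608--633.

\bibitem[Bibaut et~al.(2021)]{bibaut2021}
A.~Bibaut, A.~Chambaz, M.~Dimakopoulou, N.~Kallus and M.~van der Laan (2021). Risk minimization from adaptively collected data: Guarantees for supervised and policy learning. arXiv:2106.01723.

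\bibitem[Caponnetto and De~Vito(2007)]{caponnetto2007}
A.~Caponnetto and E.~De~Vito (2007). Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics} 7, 331--368.

\bibitem[Chen et~al.(2021)]{chen2021}
H.~Chen, W.~Lu and R.~Song (2021). Statistical inference for online decision making: In a contextual bandit setting. \emph{Journal of the American Statistical Association} 116, 240--255.

\bibitem[Lin et~al.(2017)]{lin2017}
S.-B. Lin, X.~Guo and D.-X. Zhou (2017). Distributed learning with regularized least squares. \emph{Journal of Machine Learning Research} 18. arXiv:1608.03339.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

\bibitem[Rigollet and Zeevi(2010)]{rigollet2010}
P.~Rigollet and A.~Zeevi (2010). Nonparametric bandits with covariates. In \emph{Conference on Learning Theory}.

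\bibitem[Smale and Zhou(2007)]{smale2007}
S.~Smale and D.-X. Zhou (2007). Learning theory estimates via integral operators and their approximations. \emph{Constructive Approximation} 26, 153--172.

\bibitem[van~de~Geer(2007)]{vandegeer2007}
S.~A. van de Geer (2007). On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. \emph{IMS Lecture Notes--Monograph Series} 55, 121--134.

\bibitem[Yang and Zhu(2002)]{yang2002}
Y.~Yang and D.~Zhu (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. \emph{Annals of Statistics} 30, 100--121.
\end{thebibliography}

\end{document}
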